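# Zero Assignment in Networked Systems with Periodic Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of discrete-time linear time-invariant agents in which prescribed link weights can be chosen as independent real periodic sequences. For square invertible networks of heterogeneous MIMO agents, we determine all attainable zero polynomials for every sufficiently long period. This gives necessary and sufficient conditions for making such a network minimum phase or zero-free. When the agents are SISO, have no pole or zero at the origin, and all links are tunable, the conditions become graph-theoretic and extend to any numbers of inputs and outputs. The only zeros that cannot be moved are then the zeros of agents lying on every maximum family of disjoint input-output paths, and the poles of a combinatorially defined set of idle agents.

## 1 Introduction

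An unstable zero of a network limits feedback performance. It also lets an attacker inject a growing signal that never appears in the measurements [18]. The agents of a network are usually given, while the links can be adjusted. It is therefore natural to ask which zeros the links can produce.

Zamani, Helmke and Anderson [20] described the zeros of networks with constant interconnections. Their results show that constant links are a weak design tool. For example, in an invertible network of identical SISO agents without feedthrough, every zero of the agent is a zero of the network. They proposed three problems: periodic topologies, MIMO agents, and the systematic design of links that give prescribed zero dynamics. This paper treats the three together.

Zeros of a given periodic system are well understood [4, 11, 19], as are generic zeros of structured time-invariant systems [8, 16]. Changes of the system or its topology have been used to reveal attacks [15, 18], and periodic hold functions can relocate sampled zeros [13]. The closest results concern poles. Time-varying controllers remove certain decentralized fixed modes [2, 14]. Aeyels and Willems [1] assigned poles by periodic memoryless output feedback under genericity conditions. Artstein and Weiss [3] characterized state nullification of SISO plants by time-varying gains. Costello and Egerstedt [7] determined the transition matrices attainable by time-varying weights in a connected network of scalar integrators.

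Our main result, Theorem 2, lists all zero polynomials of a square invertible network with independent, unconstrained real weights of sufficiently long period. It needs no genericity assumption. After a fixed factor is removed and interleaved subsystems are separated, each remaining factor is governed by a general linear, special linear or symplectic group. The only further restrictions concern zeros at the origin and at infinity, and we determine these too. A network without inputs and outputs is a special case, so the theorem also covers decentralized pole assignment by periodic memoryless gains.

Section 2 states the problem. Section 3 factors the zero polynomial. Section 4 solves the design problem. Section 5 gives the graph-theoretic form for SISO agents, and Section 6 concludes.

## 2 Problem Statement and Preliminaries

Consider $N$ real, reachable and observable agents
$$x_i(t+1)=A_ix_i(t)+B_iv_i(t),\qquad w_i(t)=C_ix_i(t).$$
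Let $A,B,C$ be the block diagonal node matrices and $n$ the total state dimension. The agents are coupled by
$$v(t)=L(t)w(t)+R(t)u(t),\qquad y(t)=S(t)w(t)+D(t)u(t),$$
with $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. A set $\mathcal E$ of entries of $L,R,S,D$ is prescribed. These are the **tunable links**. Each $e\in\mathcal E$ carries a freely chosen real $T$-periodic weight $\theta_e(t)$. All other entries are given constants.

For constant weights the system matrix is
$$\Sigma(z,\theta)=\begin{pmatrix}zI-A-BLC&-BR\\ SC&D\end{pmatrix}=\Sigma(z,0)-X\operatorname{diag}(\theta)Y,$$
with constant matrices $X,Y$. Until Section 5.1 we assume that the network is **square and invertible**: $m=p$, and $\chi(z,\theta)=\det\Sigma(z,\theta)$ is not identically zero in $(z,\theta)$.

Let $Z_\zeta$ be the $T\times T$ matrix with ones on the superdiagonal and $\zeta$ in the lower left corner. It represents the forward shift on sequences with $x(t+T)=\zeta x(t)$. For a rational matrix $H(z)$, we obtain $H(Z_\zeta)$ by substitution in each entry. With $\Theta=\operatorname{diag}(\theta_e(t))_{e\in\mathcal E,\,0\le t<T}$, put
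$$\Sigma_T(\zeta)=\Sigma(Z_\zeta,0)-(X\otimes I_T)\,\Theta\,(Y\otimes I_T).$$
Eliminating $x(1),\dots,x(T-1)$ turns $\Sigma_T$ into the direct sum of an identity matrix and the system matrix of the blocked network [19].

**Definition 1.** The **zero polynomial** is $\chi_T=\det\Sigma_T$. The weights are **admissible** if $\chi_T\not\equiv0$. With admissible weights, the network is **minimum phase** if all roots of $\chi_T$ lie in the open unit disc, and **zero-free** if there are none.

We write $\doteq$ for equality up to a nonzero constant and $\top$ for transposition. For a polynomial $a$ with roots $z_i$, put $a^{[T]}(\zeta)=\prod_i(\zeta-z_i^T)$. Then $\det a(Z_\zeta)\doteq a^{[T]}(\zeta)$. "Generic" means outside a proper algebraic subset.

## 3 Zeros of Blocked Networked Systems

Fix a real constant $\theta^0$ for which $\chi(z,\theta^0)$ has the largest possible degree and the smallest possible order at $z=0$. A generic choice will do. Put $H(z)=Y\Sigma(z,\theta^0)^{-1}X$. Then
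$$\chi(z,\theta^0+\delta)=\chi(z,\theta^0)\det\big(I-\operatorname{diag}(\delta)H(z)\big).$$
Hence all principal minors of $H$ are finite at $0$ and at $\infty$, although individual entries need not be.

Draw an arc $f\to e$ when $H_{ef}\ne0$. As in decentralized control [6], we order the links so that $H$ is block triangular with strongly connected diagonal blocks $H_j$.

**Definition 2.** A **component** is a square real rational matrix with a strongly connected graph, all of whose principal minors are finite at $0$ and $\infty$. Its **pole polynomial** $a$ is the monic polynomial of its finite nonzero poles, counted with McMillan multiplicity. Its **order** is $\rho=\deg a$.

For a component $H$ and $T$-periodic $\delta$, put $\Delta=\operatorname{diag}(\delta_e(t))$ and
$$\psi(\zeta;\delta)=a^{[T]}(\zeta)\det\big(I-\Delta H(Z_\zeta)\big).\tag{1}$$
Write $a_j,\rho_j,\psi_j$ for the objects belonging to $H_j$.

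**Proposition 1.** The quotient $\chi_{\rm fix}(z)=\chi(z,\theta^0)/\prod_ja_j(z)$ is a polynomial. For the weights $\theta^0+\delta$,
$$\chi_T\doteq\chi_{\rm fix}^{[T]}\prod_j\psi_j,$$
and $\psi_j$ depends only on the weights of the links of $H_j$.

**Proof.** The multiplicity of $z_0\neq0$ in $a_j$ is the largest pole order at $z_0$ of a minor of $H_j$. A product of minors, one from each $H_j$, is a minor of $H$. Any minor of $H$, multiplied by $\chi(z,\theta^0)$, is up to sign a bordered determinant of $\Sigma(z,\theta^0)$ and hence a polynomial. This proves the first claim. The second follows from $\chi_T=\det\Sigma(Z_\zeta,\theta^0)\det(I-\Delta H(Z_\zeta))$. $\square$

From now on $H$ denotes a single component. The next proof uses a cycle argument familiar from weighted matroid intersection; see [16] for related scalings.

**Lemma 1.** There are integers $\kappa_e$ such that $(z^{\kappa_e-\kappa_f}H_{ef}(z))_{e,f}$ has a finite limit $H^\infty$ as $z\to\infty$. Likewise there are integers $\kappa'_e$ giving a finite limit $H^0$ as $z\to0$.

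**Proof.** Give the arc $f\to e$ the weight $\deg H_{ef}$, that is, numerator degree minus denominator degree. If no cycle has positive weight, take $-\kappa_e$ to be the largest weight of a walk ending at $e$.

Otherwise let $J$ be a smallest vertex set carrying a positive cycle. Let $C$ be a heaviest cycle through all of $J$, with weight $w>0$. In the principal minor on $J$, permutations with several cycles give proper terms. The minor is proper, so a second cycle $C'$ through all of $J$ has weight $w$.

Complete each arc of $C'\setminus C$ to a cycle by a path along $C$. Each resulting cycle misses a vertex of $J$. The sum of their incidence vectors, minus that of $C'$, is a circulation supported on $C$ and nonnegative on $C\setminus C'$. It is therefore a nonnegative multiple of $C$. So these cycles have total weight at least $w$, contradicting the choice of $J$.

For the second claim, replace $z$ by $1/z$. $\square$

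For $t\in\mathbb Z$ define
$$\alpha_t=\det\big(I-\operatorname{diag}(\delta_e(t+\kappa_e))H^\infty\big),\qquad 
\beta_t=\det\big(I-\operatorname{diag}(\delta_e(t+\kappa'_e))H^0\big).$$
These are multiaffine polynomials in the indeterminates $\delta_e(s)$, $s\in\mathbb Z$. Let $\mathcal A$ be the set of irreducible factors of all the $\alpha_t$, normalized to have constant term one. Define $\mathcal B$ in the same way from the $\beta_t$. Each indeterminate occurs in at most one member of $\mathcal A$ and at most one member of $\mathcal B$.

We have $Z_\zeta^{k}\operatorname{diag}(\delta_e(t))Z_\zeta^{-k}=\operatorname{diag}(\delta_e(t+k))$. Thus conjugating $H$ by a diagonal matrix of powers of $z$ only shifts each sequence $\delta_e$ in time. It changes neither the set of polynomials (1) nor the relations between $\mathcal A$ and $\mathcal B$.

**Lemma 2.** The function $\psi$ is a polynomial of degree at most $\rho$. Its coefficient $\psi_\infty$ of $\zeta^\rho$ and its constant coefficient $\psi_0$ are
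$$\psi_\infty=\prod_{t=0}^{T-1}\alpha_t(\delta),\qquad \psi_0=a^{[T]}(0)\prod_{t=0}^{T-1}\beta_t(\delta).$$

**Proof.** Write
$$H(z)=P(z)+J(zI-F)^{-1}G,\tag{2}$$
where $P$ is a Laurent polynomial, $(F,G,J)$ is real and minimal, and $F$ is invertible with characteristic polynomial $a$. By the Schur complement formula, $\pm\psi$ is the determinant of a matrix of Laurent polynomials in $\zeta$. So $\psi$ has no finite nonzero pole.

Conjugate $H$ as in Lemma 1. As $\zeta\to\infty$, the matrix $Z_\zeta^{-1}$ tends to a strictly triangular matrix, so the determinant in (1) tends to $\prod\alpha_t$. As $\zeta\to0$, the same argument with $Z_\zeta$ gives $\prod\beta_t$. $\square$

Components of order zero therefore contribute only constants, and we discard them.

An arc $f\to e$ has **lag** $k$ if $z^{-k}$ occurs in the expansion of $H_{ef}$ at infinity. An arc may have many lags, and lags add along walks. The **index** $d$ of $H$ is the greatest common divisor of the lags of all closed walks. Since $\rho>0$, some arc has infinitely many lags, so $d\geq1$. We call $H$ **primitive** if $d=1$.

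**Lemma 3.** Up to conjugation by a diagonal matrix of powers of $z$, we have $H(z)=\tilde H(z^d)$ with $\tilde H$ a primitive component of order $\rho/d$. For any such representation and $\ell=\gcd(T,d)$,
$$\psi(\zeta;\delta)=\prod_{r=1}^{\ell}\tilde\psi\big(\zeta^{d/\ell};\delta^{(r)}\big).$$
Here $\tilde\psi$ is (1) for $\tilde H$ and period $T/\ell$. The $\delta^{(r)}$ range independently over all sequences of that period.

**Proof.** Let $k_e$ be the lag of some walk from a fixed link to $e$. Every lag of $f\to e$ is congruent to $k_e-k_f$ modulo $d$. Hence $z^{k_e-k_f}H_{ef}(z)=\tilde H_{ef}(z^d)$ for a rational matrix $\tilde H$. It is a primitive component, and $a(z)=\tilde a(z^d)$.

Split a sequence with $x(t+T)=\zeta x(t)$ into the sequences $x_r(s)=x(r+ds)$, $1\le r\le\ell$. They satisfy $x_r(s+T/\ell)=\zeta^{d/\ell}x_r(s)$. For $\zeta\ne0$ this is a linear isomorphism, and it carries $Z_\zeta^d$ to a direct sum of $\ell$ shifts. Apply it to both factors of (1). $\square$

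## 4 Design of Networks

Fix a primitive component $H$. By Lemma 1 we may assume that $H$ is proper and $\kappa=0$. Then $P$ in (2) is a polynomial in $z^{-1}$, of degree at most $\nu$, say.

### 4.1 Finitely Supported Changes of the Weights

For an index $i=(e,t)$, put $b_i=F^{-t-1}G_e$ and $c_i=J_eF^t$, where $G_e$ is a column of $G$ and $J_e$ a row of $J$. Let $\mathbf b$ have columns $b_i$ and $\mathbf c$ have rows $c_i$. Let $\mathcal T_{(e,t),(f,s)}$ be the coefficient of $z^{s-t}$ in the expansion of $H_{ef}$ at infinity. By (2), the corresponding matrix for the expansion at the origin is $\mathcal T'=\mathcal T-\mathbf{cb}$.

A **pulse** is a sequence $\delta$ supported in a finite time window. Restricting all matrices to such a window, define
$$\alpha=\det(I-\Delta\mathcal T),\qquad\beta=\det(I-\Delta\mathcal T'),\qquad
\Phi=I+\mathbf b(I-\Delta\mathcal T)^{-1}\Delta\mathbf c .$$
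The **propagator** $\Phi$ is defined when $\alpha\ne0$.

**Lemma 4.** Pulses with $\alpha\neq0$ have the following properties.

1. We have $\alpha=\prod_t\alpha_t$, $\beta=\prod_t\beta_t$ and $\det\Phi=\beta/\alpha$. If $\beta\ne0$, then $\Phi^{-1}=I-\mathbf b(I-\Delta\mathcal T')^{-1}\Delta\mathbf c$.
2. A delay by one step replaces $\Phi$ by $F^{-1}\Phi F$. If $\delta'$ starts more than $\nu$ steps after $\delta$ ends, then $\alpha(\delta+\delta')=\alpha(\delta')\alpha(\delta)$ and $\Phi(\delta+\delta')=\Phi(\delta')\Phi(\delta)$.
3. If a pulse supported in $[0,T-\nu)$ is repeated with period $T$, then $\psi=\alpha\det(\zeta I-F^T\Phi)$.
4. Suppose $\beta\neq0$, and add $s$ to one entry $\delta_i$. Then $\alpha,\beta,\Phi$ become
$$\alpha\,(1-\lambda s),\qquad \beta\,(1-\lambda's),\qquad \Phi\Big(I+\frac{s}{1-\lambda s}N\Big),\tag{3}$$
where $\operatorname{rank}N\le1$ and $\operatorname{tr}N=\lambda-\lambda'$.

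**Proof.** The matrix $\mathcal T$ is block triangular in time with diagonal blocks $H^\infty$. After the shifts $\kappa'_e$, the matrix $\mathcal T'$ is block triangular with diagonal blocks $H^0$. The rest of part 1 follows from $\mathcal T'=\mathcal T-\mathbf{cb}$ and the Sylvester and Woodbury identities.

The delay rule follows from the definitions of $b_i$ and $c_i$. On two separated windows, $\mathcal T$ is block lower triangular with lower block $\mathbf c_2\mathbf b_1$. This gives part 2.

On $[0,T-\nu)$, summing the coefficients of $H$ over successive periods gives
$$H(Z_\zeta)=\mathcal T+\mathbf c(\zeta I-F^T)^{-1}F^T\mathbf b.$$
Substitution in (1) gives part 3.

Both $\alpha$ and $\beta$ are affine in $\delta_i$. By the Sherman–Morrison formula, $\Phi$ changes by $s(1-\lambda s)^{-1}\hat b\hat c$, where
$$\hat b=\mathbf b(I-\Delta\mathcal T)^{-1}e_i,\qquad \hat c=e_i^\top(I-\mathcal T\Delta)^{-1}\mathbf c$$
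and $e_i$ is a unit vector. Put $N=\Phi^{-1}\hat b\hat c$. Taking determinants gives its trace. $\square$

A real family (3) with $N\neq0$ is called a **line**.

**Lemma 5.** For every index $i$, a generic real pulse on a large window gives a line. No proper nonzero subspace of $\mathbb C^\rho$ is invariant under all invertible propagators. Moreover:

- (a) if $\mathcal A\not\subseteq\mathcal B$, some line has $\lambda\notin\{0,\lambda'\}$;
- (b) if $\mathcal B\not\subseteq\mathcal A$, some line has $\lambda'\notin\{0,\lambda\}$;
- (c) if $\mathcal A\cap\mathcal B\ne\emptyset$, some line has $\lambda=\lambda'\ne0$.

**Proof.** Draw an arc $i\to i'$ when $\mathcal T_{i'i}\ne0$. By primitivity, there are walks from $i$ to all sufficiently late indices.

Let $W$ be a proper subspace. Since $(F,G)$ is reachable and $F$ is invertible, there are arbitrarily late $i'$ with $b_{i'}\notin W$. Take a shortest walk $i\to i_1\to\dots\to i_k$ to the set $\{i':b_{i'}\notin W\}$, allowing $k=0$. No other ordering of $i_1,\dots,i_k$ gives such a walk. Hence, modulo $W$, the coefficient of $\delta_{i_1}\cdots\delta_{i_k}$ in the series $\hat b=\sum_l\mathbf b(\Delta\mathcal T)^le_i$ is a nonzero multiple of $b_{i_k}$. Thus $\hat b\notin W$ generically.

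Taking $W=0$ gives $\hat b\ne0$, and the dual argument gives $\hat c\ne0$. This proves the first claim.

If $W\ne0$, observability gives an $i$ with $c_iW\neq0$. Generically $\hat cW\ne0$ and $\hat b\notin W$, so $\hat b\hat c$ does not preserve $W$. It is a multiple of a difference of invertible propagators, which proves the second claim.

Finally, $-\lambda$ is the logarithmic derivative with respect to $\delta_i$ of the member of $\mathcal A$ containing $\delta_i$, or zero if there is none. The same holds for $-\lambda'$ and $\mathcal B$. Distinct normalized irreducible polynomials containing $\delta_i$ have distinct logarithmic derivatives. Choose $\delta_i$ in a member of $\mathcal A\setminus\mathcal B$, $\mathcal B\setminus\mathcal A$ or $\mathcal A\cap\mathcal B$, respectively. $\square$

Let $\mathcal G\subseteq GL_\rho(\mathbb C)$ be the Zariski closure of the set of invertible propagators. We use the following classical theorem of Cartan, in the form proved in [10]. *A complex Lie subalgebra of $\mathfrak{gl}_\rho$ that acts irreducibly and contains a matrix of rank one is $\mathfrak{gl}_\rho$, $\mathfrak{sl}_\rho$, $\mathfrak{sp}(\Omega)$ or $\mathfrak{sp}(\Omega)\oplus\mathbb CI$, where $\Omega$ is a nondegenerate skew form.*

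**Proposition 2.** If $\mathcal A\ne\mathcal B$, then $\mathcal G=GL_\rho$. If $\mathcal A=\mathcal B$, then either $\mathcal G=SL_\rho$ with $\rho\ge2$, or $\mathcal G=Sp(\Omega)$ with $\rho\ge4$. In the last case $\Omega$ can be taken real, and $F^\top\Omega F=\gamma\Omega$ for a real $\gamma\neq0$. The pulses in any sufficiently long window give a Zariski dense subset of $\mathcal G$.

**Proof.** The closures belonging to the windows $[-k,k]$ are irreducible and increasing. By dimension they equal $\mathcal G$ for large $k$. By Lemma 4(2), $F$ normalizes $\mathcal G$, so every long window gives a dense subset. Two separated windows then show $\mathcal G\mathcal G\subseteq\mathcal G$. A Zariski closed submonoid of $GL_\rho$ is a group, so $\mathcal G$ is a connected algebraic group.

By Lemma 5, its Lie algebra acts irreducibly and contains the matrix $N$ of every line. Cartan's theorem therefore applies.

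If $\mathcal A\ne\mathcal B$, some $N$ has nonzero trace. This excludes $\mathfrak{sl}$ and $\mathfrak{sp}$. It also excludes $\mathfrak{sp}\oplus\mathbb CI$ for $\rho\geq4$, because the spectra in that algebra are symmetric about a point, counting multiplicities. Only $\mathfrak{gl}_\rho$ remains.

If $\mathcal A=\mathcal B$, then $\det\Phi=1$, which leaves $\mathfrak{sl}$ and $\mathfrak{sp}$. These coincide for $\rho=2$. The group determines $\Omega$ up to a scalar, and it is stable under complex conjugation and under conjugation by $F$. This gives the claims about $\Omega$. $\square$

Zariski density does not by itself say which real matrices are attained. To settle this, we recover each weight as the quotient of a desired signal and a measured signal. Related substitutions appear in [1, 3].

**Lemma 6.** In any sufficiently long window, and for all nonzero $x,y\in\mathbb R^\rho$, some real pulse has an invertible propagator with $\Phi x=y$. Suppose that $\mathcal G$ is $GL_\rho$ with $\rho\geq 2$, or $SL_\rho$ with $\rho\ge3$. Then, given a real vector $w$ independent of $x$ and a nonzero real row $c$, one can also arrange $c\Phi w\neq0$.

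**Proof.** Take a window as in Proposition 2, and put $\xi=(I-\mathcal T\Delta)^{-1}\mathbf cx$ and $\eta=\Delta\xi$. Then
$$\xi=\mathbf cx+\mathcal T\eta,\qquad\Phi x=x+\mathbf b\eta .$$
Replace the coordinate $\delta_i$ by $\eta_i$ whenever $\xi_i\not\equiv0$. The other $\eta_i$ vanish identically. This change of coordinates is birational over $\mathbb R$, with inverse $\delta_i=\eta_i/(\mathbf cx+\mathcal T\eta)_i$.

In the new coordinates, $\Phi x$ is an affine map. It is onto, because $\mathcal G$ is transitive on nonzero vectors. After an affine change of coordinates we obtain a real rational family of propagators $\Psi_1(\omega,\sigma)$, dense in $\mathcal G$, with $\Psi_1(\omega,\sigma)x=\omega$. Here $\sigma$ denotes the remaining coordinates.

Apply the same argument to the formula for $\Phi^{-1}$, in a later separated window. It gives a real rational family with $\Psi_2(\omega,\sigma')\omega=y$. For generic real $(\omega,\sigma,\sigma')$, the product $\Psi_2\Psi_1$ is the required propagator.

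Suppose that $c\Psi_2\Psi_1w\equiv0$. By density, $c\Psi_2(gx,\sigma')gw=0$ for generic $g\in\mathcal G$ and generic $\sigma'$. In the stated cases, $(gx,gw)$ ranges over all independent pairs. Thus $c\Psi_2=0$, which is impossible. $\square$

**Proposition 3.** In any sufficiently long window, every real matrix in $\mathcal G$ is the propagator of a real pulse.

**Proof.** Let $\mathcal G_{\mathbb R}$ be the group of real matrices in $\mathcal G$. For real $x\neq0$, let $K_x$ be its subgroup of matrices $I+xc$. The rows $c$ form a Zariski open subset of a linear space $\mathcal C_x$. This space consists of all rows for $GL$, the rows with $cx=0$ for $SL$, and the multiples of $x^\top\Omega$ for $Sp$. Put $q=\dim\mathcal C_x$.

We first attain a translate of an open part of $K_x$. Concatenate $q$ pairs in separated windows, each consisting of a pulse from Lemma 6 followed by a line. In the $GL$ case use lines with $\tau=\operatorname{tr}N\ne0$; otherwise $\tau=0$. Let the $k$th pair have propagator $\Phi_k(I+\mu_k\bar b_k\bar c_k)\Psi_k$. By (3), $\mu_k$ takes all real values with at most one exception. The total propagator is
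$$g\,(I+\mu_qh_q^{-1}\bar b_q\bar c_qh_q)\cdots(I+\mu_1h_1^{-1}\bar b_1\bar c_1h_1),\tag{4}$$
where $h_k=\Psi_k\Phi_{k-1}\Psi_{k-1}\cdots\Phi_1\Psi_1$ and $g=\Phi_qh_q$.

Choose the $\Psi_k$ successively so that $h_kx=\bar b_k$. Then $c'_k=\bar c_kh_k$ is a nonzero element of $\mathcal C_x$, and $c'_kx=\tau$. For $2\le k\le q$, the common kernel of $c'_1,\dots,c'_{k-1}$ contains a vector $w$ independent of $x$. By Lemma 6 we may also require $c'_kw\ne0$. The $c'_k$ then form a basis of $\mathcal C_x$, and (4) equals
$$g\Big(I+x\sum_{k=1}^q\mu_k\prod_{l>k}(1+\tau\mu_l)\,c'_k\Big).$$
The coefficients depend on $\mu$ by a triangular birational map. So we attain $gU$ for a nonempty Zariski open subset $U$ of $K_x$.

Now $g^{-1}K_xg=K_{g^{-1}x}$. By concatenating such families, we attain a translate of $U_r\cdots U_1$, with $U_k$ nonempty and Zariski open in $K_{y_k}$, for any prescribed nonzero $y_1,\dots,y_r$. Two nonempty Zariski open subsets $U,U'$ of $K_y$ satisfy $U'U=K_y$, since $kU^{-1}$ meets $U'$ for each $k\in K_y$. Listing every vector twice therefore gives a translate of $K_{y_r}\cdots K_{y_1}$.

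For a suitable fixed list, this product is all of $\mathcal G_{\mathbb R}$. For $GL$ and $SL$ this is Gaussian elimination. In a symplectic basis, every real symplectic matrix is a product of at most nine matrices $\begin{pmatrix}I&Q\\0&I\end{pmatrix}$ or $\begin{pmatrix}I&0\\Q&I\end{pmatrix}$ with $Q$ symmetric [12]. Each of these lies in the product of the $K_y$, where $y$ runs through the basis vectors of one Lagrangian subspace and their pairwise sums. $\square$

### 4.2 The Attainable Zero Polynomials

Let $\mathcal P_T(H)$ be the set of nonzero real polynomials $\psi$ of degree at most $\rho$ that satisfy the following conditions.

- **(P1)** If $\mathcal G=SL_\rho$, then $\psi_0=a^{[T]}(0)\,\psi_\infty$.
- **(P2)** If $\mathcal G=Sp(\Omega)$, then $\psi(\zeta)=\zeta^{\rho/2}\varphi(\zeta+\gamma^T/\zeta)$ for a polynomial $\varphi$.
- **(P3)** The case $\psi_\infty=0\ne\psi_0$ requires $\mathcal A\not\subseteq\mathcal B$. The case $\psi_0=0\ne\psi_\infty$ requires $\mathcal B\not\subseteq\mathcal A$. The case $\psi_0=\psi_\infty=0$ requires that $\mathcal A$ and $\mathcal B$ are both nonempty.

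**Theorem 1.** Let $H$ be a primitive component. For every $T$, each nonzero polynomial (1) belongs to $\mathcal P_T(H)$. There is a $T_0$ such that, for all $T\ge T_0$, every member of $\mathcal P_T(H)$ is attained up to a nonzero constant by a real $T$-periodic $\delta$.

**Proof. Necessity.** Lemma 2 gives (P1) and (P3). For (P2), we may assume by continuity that $\psi_\infty\ne0$.

Realize $H$ with a state matrix of size $k$ that is the direct sum of $F$ and a nilpotent matrix. Let $\iota$ and $\pi$ be the inclusion and the projection of the $F$ part. Closing the loop with the gains $\delta(t)$ is well posed, since no $\alpha_t$ vanishes. Its monodromy matrix $M$ satisfies
$$\det(\zeta I-M)\doteq\zeta^{k-\rho}\psi,\qquad \pi M^l\iota=F^{lT}\Phi(\delta|_{[0,lT)})\in F^{lT}\mathcal G\quad(l\geq1).$$
The first identity gives $\operatorname{rank}M^k\le\rho$. The second then shows that $W=\operatorname{im}M^k=\operatorname{im}M^k\iota$ has dimension $\rho$, and that $\pi$ is injective on $W$. Hence $M|_W$ is similar to
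$$(\pi M^{k+1}\iota)(\pi M^k\iota)^{-1}\in F^T\mathcal G.$$
This matrix multiplies $\Omega$ by $\gamma^T$, so its characteristic polynomial has the form (P2).

**Sufficiency.** Alternate $r\le\rho$ lines with $r+1$ pulses from Proposition 3. The total window length is bounded independently of the target, and this determines $T_0$. In the expression (4), the matrices $g$ and $h_k$ are now arbitrary elements of $\mathcal G_{\mathbb R}$. Lemma 4 gives
$$\psi\doteq\prod_{k=1}^r(1-\lambda_ks_k)\cdot\det\Big(\zeta I-M\prod_{k=1}^r\Big(I+\frac{s_k}{1-\lambda_ks_k}N_k\Big)\Big),\tag{5}$$
with a constant independent of the $s_k$. Here $M\in F^T\mathcal G_{\mathbb R}$ is arbitrary. If $\lambda_k\neq\lambda_k'$, then $N_k$ can be any real rank-one matrix of trace $\lambda_k-\lambda'_k$. Otherwise it can be, up to a nonzero scalar, any real rank-one nilpotent matrix in the Lie algebra of $\mathcal G$. Since $\psi$ is polynomial in the weights, (5) remains valid by continuity at the finite values $s_k=1/\lambda_k$.

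We distinguish four cases for the target $\psi$.

*Case 1: $\psi_\infty\psi_0\ne0$.* Take $r=0$. For $GL$ and $SL$, let $M$ be a companion matrix; (P1) gives the required determinant. For $Sp$, let $V$ have characteristic polynomial proportional to $\varphi$. Choose a real invertible symmetric $Q$ with $QV$ symmetric, which is always possible [17]. In a symplectic basis, take
$$M=\begin{pmatrix}V&-\gamma^TQ^{-1}\\Q&0\end{pmatrix}.$$
It multiplies $\Omega$ by $\gamma^T$, and its characteristic polynomial is $\det(\zeta^2I-\zeta V+\gamma^TI)\doteq\psi$.

*Case 2: $\mathcal G=GL_\rho$, and either exactly one of $\psi_\infty,\psi_0$ vanishes, or both vanish and $\mathcal A\cap\mathcal B=\emptyset$.* Take $M=I_r\oplus M'$ and $N_k=(\lambda_k-\lambda_k')e_ke_k^\top$. The $k$th coordinate contributes to (5) the factor
$$(1-\lambda_ks_k)\zeta-(1-\lambda'_ks_k).$$
A line of kind (a) in Lemma 5 makes this a nonzero constant at $s_k=1/\lambda_k$. A line of kind (b) makes it a nonzero multiple of $\zeta$ at $s_k=1/\lambda'_k$. Use $\rho-\deg\psi$ lines of kind (a), and one of kind (b) for each root at the origin. Condition (P3) guarantees that they exist. Let $M'$ supply the nonzero roots.

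*Case 3: $\mathcal G$ is $GL_\rho$ or $SL_\rho$, $\psi_\infty=\psi_0=0$, and $\mathcal A\cap\mathcal B\ne\emptyset$.* Use one line of kind (c), with $N$ proportional to $bc$ and $cb=0$. At $s=1/\lambda$, formula (5) is proportional to $\zeta\,c\operatorname{adj}(\zeta I-M)b$. Choose $M\in F^T\mathcal G_{\mathbb R}$ to be a companion matrix and $b$ a cyclic vector. The map $c\mapsto c\operatorname{adj}(\zeta I-M)b$ is a bijection onto the polynomials of degree less than $\rho$, and $cb$ is the coefficient of $\zeta^{\rho-1}$. Hence a row $c$ with $cb=0$ produces $\psi/\zeta$.

*Case 4: $\mathcal G=Sp(\Omega)$ and $\psi_\infty=\psi_0=0$.* Then $\mathcal A=\mathcal B\neq\emptyset$. Split off $r=\rho/2-\deg\varphi$ symplectic planes. On each plane take $M=\begin{pmatrix}0&-\gamma^T\\1&0\end{pmatrix}$ and a line of kind (c) with $N$ proportional to $e_1e_2^\top$. At $s=1/\lambda$, the plane contributes a nonzero multiple of $\zeta$. Use the matrix of Case 1 on the complement.

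These cases exhaust $\mathcal P_T(H)$. $\square$

All three groups occur, already with one link. The functions
$$\frac1{z-1},\qquad \frac z{z^3-z-1},\qquad \frac1{z^2+z+z^{-1}+z^{-2}}$$
give $GL_1$, $SL_3$ and $Sp_4$. In the last two cases $\mathcal A=\mathcal B=\emptyset$. In the last, $Z_\zeta^\top=Z_{1/\zeta}^{-1}$ shows that the roots of (1) are closed under inversion, which excludes $SL_4$.

We return to the whole network. Let $H_j$ run through its components of positive order, with indices $d_j$ and primitive reductions $\tilde H_j$. Let $\mathcal A_j,\mathcal B_j$ be the sets belonging to $\tilde H_j$.

**Theorem 2 (Zero assignment).** Consider a square invertible network with arbitrary MIMO agents and any set of tunable links. Put $\ell_j=\gcd(T,d_j)$. For all admissible $T$-periodic weights,
$$\chi_T(\zeta)\doteq\chi_{\rm fix}^{[T]}(\zeta)\prod_j\prod_{r=1}^{\ell_j}\psi_{jr}\big(\zeta^{d_j/\ell_j}\big),\qquad\psi_{jr}\in\mathcal P_{T/\ell_j}(\tilde H_j).\tag{6}$$
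There is a $T_0$ such that, for every $T\geq T_0$, every polynomial of the form (6) is attained up to a nonzero constant by real $T$-periodic weights.

**Proof.** Proposition 1 and Lemma 3 give a factorization whose factors depend on disjoint sets of free weights. Set $\delta=0$ on the components of order zero, and apply Theorem 1 to each remaining factor. $\square$

Call $H_j$ **rigid** if $\mathcal A_j=\mathcal B_j=\emptyset$. Equivalently, all nonempty principal minors of $H_j$ vanish at both $0$ and $\infty$.

**Corollary 1.** Consider a square invertible network.

1. Periodic weights can make it minimum phase if and only if all roots of $\chi_{\rm fix}$ lie in the open unit disc and $|a_j(0)|<1$ for every rigid $H_j$.
2. Periodic weights can make it zero-free if and only if $\chi_{\rm fix}$ is constant and $\mathcal A_j\not\subseteq\mathcal B_j$ for every $j$.

**Proof.** For a rigid component, the product of the roots of $\psi_j$ has modulus $|a_j(0)|^T$. Together with (6), this gives necessity in part 1.

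For sufficiency, consider one primitive factor, and write $T$ for its period. If $\mathcal A\ne\mathcal B$, take $(\zeta-\frac12)^\rho$. If $\mathcal A=\mathcal B\ne\emptyset$, take $\zeta$ for $SL$ and $\zeta^{\rho/2}$ for $Sp$. In the rigid case take $\zeta^\rho+a^{[T]}(0)$ for $SL$ and $(\zeta^2+\gamma^T)^{\rho/2}$ for $Sp$, noting that $|\gamma|^{\rho/2}=|a(0)|$.

Part 2 holds because $\mathcal P_T(H)$ contains a constant exactly when $\mathcal A\not\subseteq\mathcal B$. $\square$

For $m=p=0$, the polynomial $\chi_T$ is, up to sign, the characteristic polynomial of the monodromy matrix. Theorem 2 then describes all spectra attainable by memoryless output feedback of long period with a prescribed sparsity pattern.

## 5 Zeros of Networks of SISO Agents

In this section we make the following assumption.

**Assumption S.** The agents are SISO, with coprime transfer functions $g_i=p_i/q_i$ and $p_i(0)q_i(0)\ne0$. Every entry of $L,R,S,D$ is either tunable or zero.

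The tunable entries define a directed graph on the inputs, agents and outputs. A **maximum linking** is a largest family of vertex-disjoint paths from inputs to outputs. With $h_i=1/g_i$, put
$$M(z,\theta)=\begin{pmatrix}\operatorname{diag}(h_i)-L&-R\\S&D\end{pmatrix}.$$
Let $M_T(\zeta)$ be its blocked version, formed in the same way as $\Sigma_T$. Eliminating the agent states gives
$$\chi_T\doteq\prod_ip_i^{[T]}\cdot\det M_T.\tag{7}$$

Form a bipartite graph on the rows and columns of $M$, with one edge for each link and one **agent edge** for each $h_i$. Its perfect matchings correspond to disjoint families of $m$ input-output paths and any number of cycles. The agent edges used are those of the agents that the family avoids.

Delete the edges that lie in no perfect matching, and call the remaining connected pieces **cells**. By the Dulmage–Mendelsohn theorem [5, 9], $M$ can be permuted to block triangular form with the cells as diagonal blocks. Moreover, each cell still has a perfect matching after any one row and any one column are removed. We distinguish the following.

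- An agent is **critical** if its edge was deleted. Equivalently, it lies on every maximum linking.
- An agent is **idle** if its edge lies in every perfect matching.
- A cell is **active** if it contains both a link and an agent edge. It is **closed** if its agent edges match it perfectly, and **open** otherwise.

Every agent is critical, is idle, or belongs to one active cell. For an active cell with matrix $M_j$, put
$$Q_j(z,\theta)=\det M_j(z,\theta)\prod_{i\text{ in the cell}}p_i(z).$$
Let $\rho_j$ be its generic degree in $z$. Let $d_j$ be the largest integer such that all agents of the cell are rational functions of $z^{d_j}$.

**Theorem 3.** Let a square invertible network satisfy Assumption S, and put $\ell_j=\gcd(T,d_j)$. For all sufficiently large $T$, the attainable zero polynomials are, up to nonzero constants, exactly
$$\prod_{i\text{ critical}}p_i^{[T]}(\zeta)\prod_{i\text{ idle}}q_i^{[T]}(\zeta)\prod_{j\text{ active}}\ \prod_{r=1}^{\ell_j}\psi_{jr}\big(\zeta^{d_j/\ell_j}\big).$$
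Here the $\psi_{jr}$ are arbitrary nonzero real polynomials, of degree exactly $\rho_j/d_j$ for closed cells and at most $\rho_j/d_j$ for open cells. This form is necessary for every $T$.

**Proof.** Factor (7) along the cells. Critical and idle agents give the first two products, and cells without agents give constants. It remains to treat an active cell.

Distinct matchings of the same rows and columns use distinct sets of links, so their terms cannot cancel. Since each $h_i(0)$ is finite and nonzero, $M_j(0,\theta^0)^{-1}$ exists and has no zero entry for generic $\theta^0$.

Write $M_j(z,\theta^0+\delta)=M_j(z,\theta^0)-X\operatorname{diag}(\delta)Y$ and put $H=YM_j(z,\theta^0)^{-1}X$. Every row and column of the cell meets a link. So $H$ is obtained from $M_j^{-1}$ by repeating rows and columns and changing signs. It is a component, and $H(0)$ is finite with no zero entry.

Let $P$ be diagonal, with $p_i$ in the column of each agent edge and $1$ elsewhere. Since $p_i$ and $q_i$ are coprime, $M_j^{-1}=P(M_jP)^{-1}$ is a right coprime fraction. Thus $H$ has pole polynomial proportional to $Q_j(z,\theta^0)$, and the cell contributes exactly the polynomial (1).

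Let $d$ be the index of $H$. By Lemma 3, each entry of $H$ is a power of $z$ times a function of $z^d$. It is finite and nonzero at $0$, so it is itself a function of $z^d$. The same then holds for the agents. Conversely, all lags are multiples of $d_j$. Hence $d=d_j$, and by Lemma 3 we may assume $d_j=1$.

Take $\kappa'=0$. The polynomial $\beta_t$ contains every $\delta_e(t)$. It is irreducible, because a factorization separating $\delta_e(t)$ from $\delta_f(t)$ would force $H_{ef}(0)H_{fe}(0)=0$. Thus $\mathcal B=\{\beta_t:t\in\mathbb Z\}$.

Suppose that some $\beta_t$ belongs to $\mathcal A$. Then all $\kappa_e$ are equal, so $H$ is proper, and $H(\infty)$ has the same nonzero diagonal as $H(0)$. In particular $M_j^{-1}$ is proper. For an agent $i$ of the cell, $h_i\to\infty$, so the identity $M_j^{-1}M_j=I$ forces the corresponding column of $M_j^{-1}$ to vanish at infinity. Then $H(\infty)$ has a zero column, a contradiction. Hence $\mathcal A\cap\mathcal B=\emptyset$, and the group is $GL$.

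Finally, $\mathcal A=\emptyset$ exactly when the leading coefficient of $Q_j$ is independent of $\theta$. In a closed cell, the matching by agent edges has strictly largest degree, so this holds. In an open cell, every perfect matching contains a link, so it fails. Theorem 1 now gives the stated degrees. $\square$

### 5.1 Networks with Any Numbers of Inputs and Outputs

Now let $m$ and $p$ be arbitrary, and let $r$ be the size of a maximum linking. By Menger's theorem, all input-output paths pass through some set of $r$ vertices. The blocked transfer matrix therefore has normal rank at most $rT$. Call the weights **admissible** if this rank is attained. The zeros are the points where $\Sigma_T$ has rank below $(n+r)T$.

Add $p-r$ auxiliary inputs, with links to all agents and all original outputs. Add $m-r$ auxiliary outputs, with links from all agents and all original inputs. Every maximum linking extends by direct links to $m+p-r$ disjoint paths, so the enlarged network is square and invertible. Conversely, each such family of paths contains a maximum linking of the original graph. The critical agents of the enlarged graph are thus the agents on every original maximum linking. We define idle agents and closed cells using the enlarged graph.

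**Theorem 4.** Under Assumption S, the following hold for any $m$ and $p$.

1. Admissible periodic weights can make the network minimum phase if and only if the zeros of all critical agents and the poles of all idle agents lie in the open unit disc.
2. They can make it zero-free if and only if no critical agent has a finite zero, no agent is idle, and no active cell is closed.

**Proof. Sufficiency.** Design the enlarged network by Theorem 3. Its matrix is $\Sigma_T$ bordered by $(p-r)T$ columns and $(m-r)T$ rows. Wherever it is nonsingular, $\Sigma_T$ has rank at least $(n+r)T$. So the original weights are admissible, and every original zero is a zero of the enlarged network.

**Necessity.** Fix admissible weights and a point $\zeta_0$ that is not a zero. The map $(x,u)\mapsto(Cx,u)$ is injective on the kernel of $\Sigma_T(\zeta_0)$. Indeed, $Cx=0$ and $u=0$ imply $Z_{\zeta_0}x=Ax$. Then $CA^kx=0$ for all $k$, and observability gives $x=0$. Reachability gives the dual statement for the left kernel.

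We can therefore make the bordered matrix nonsingular at $\zeta_0$, if we allow arbitrary complex $T\times T$ matrices as auxiliary weights. Formula (7) and its factorization along the cells remain valid for such weights. The factors of critical agents, idle agents and closed cells involve no auxiliary link, and none of them can vanish at $\zeta_0$. Hence all their roots are zeros of the original network. A closed cell always has a factor of positive degree, so both conditions follow. $\square$

The agents and cells in these conditions can be found by bipartite matching.

**Example 1.** Connect two copies of
$$g(z)=\frac{z-3/2}{(z-3/4)^2}$$
in parallel, with tunable input and output links. For all admissible constant weights, the zero polynomial is proportional to $(z-3/2)(z-3/4)^2$. The unstable zero persists, as the results of [20] require.

Neither agent is critical or idle, and the only cell is open. So Theorem 4 says that periodic weights can remove every zero. Here period two suffices. Connect both the input and the output to the first agent at even times, and to the second at odd times. The input-output map has transfer function
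$$\frac{g(z)+g(-z)}2=-\frac{27/32}{(z^2-9/16)^2}.$$
The blocked transfer matrix is $-\frac{27}{32}(\zeta-\frac9{16})^{-2}I_2$. It has McMillan degree four, so the four-state blocked network is minimal and zero-free.

## 6 Conclusions

We determined the zero polynomials that independent real weights of sufficiently long period can produce in a square invertible network of linear agents. Exact tests for minimum-phase and zero-free design follow. For SISO agents without poles or zeros at the origin, and with all links tunable, the fixed zeros come only from critical and idle agents.

We have not estimated the shortest period or the size of the weights. Weights that must be positive or bounded, or that are tied together by symmetry, are outside the present results. Determining the additional obstructions in those cases remains open.
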